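# A Clamped Infinite-Feature Extension for Bayesian ReLU Nets with Near-Minimax Uncertainty at Every Input, for Lipschitz Targets and Any Fixed Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding infinitely many ReLU features to a Bayesian neural network (BNN) is known to remove its overconfidence in the limit of infinite distance from the data. This leaves open whether its uncertainty is right at any finite distance. We construct an extension of the prior whose exact posterior has nearly the right uncertainty at all inputs. We assume Gaussian regression or softmax classification, a target with known Lipschitz and magnitude bounds, and $M$ training inputs in a cube of $\mathbb R^N$, placed arbitrarily before the labels are drawn. With high probability, at all test points simultaneously, the posterior standard deviation and the posterior root-mean-square error both match the pointwise minimax error for those training inputs. The factor lost is polynomial in $N$, $\log M$ and the doubling constant of the training inputs. The extension adds random clamping layers and ReLU features with bounded weights to any Lipschitz-normalized, clipped BNN, and it depends neither on the data nor on $M$. A variant needs no bounds on the Lipschitz target and loses a factor $\log^4M$ for fixed $N$ and large $M$. The results are statistical: we give no efficient inference algorithm.

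## 1 Introduction

ReLU classifiers become arbitrarily confident along almost every ray leading away from the training data [1]. A Gaussian approximate posterior limits this effect in the binary case [2]. Kristiadi, Hein and Hennig [3] remove it, under linearization and the probit approximation, by adding infinitely many ReLU features whose joint variance grows cubically. Their method is called RGPR. They conclude that infinitely many features are needed to model uncertainty correctly over the whole input domain. Their guarantee, however, concerns only the limit of infinite distance.

Most inputs of interest lie at a finite distance: in a sparsely sampled region, between clusters, or just off the data manifold. There the right uncertainty is neither zero nor maximal. If $d_j(x)$ is the distance from $x$ to its $j$-th nearest training input, the smallest error one can guarantee at $x$ for a Lipschitz target is of order

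$$r(x):=\min_{1\le j\le M}\big(d_j(x)+j^{-1/2}\big).\tag{1}$$

We ask whether a single prior can have an exact posterior whose error and spread both follow $r$, at every $x$ and for every placement of the training inputs.

A nearest-neighbor rule attains the error (1) by ignoring distant observations. Bayes' rule cannot ignore them. A large cluster elsewhere can favor functions that are wrong at $x$ by a factor exponential in its size, and the few labels near $x$ cannot outweigh this. The pointwise guarantees for posteriors that we know avoid the difficulty by assuming a nearly uniform design, or a target matched to a Gaussian process (GP) prior.

We resolve it with two additions to a BNN. The first is a random number of *clamping layers*, each of which projects the output into a cone. A well-placed clamp corrects an error near its apex and leaves the function exactly unchanged wherever it is already accurate, so distant well-fitted data cannot object to it. The second is an infinite family of localized ReLU features with bounded weights. Features too fine for the nearby data to resolve keep essentially their prior, and this prevents the variance from collapsing.

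For Lipschitz targets and arbitrary fixed designs in a cube, we show that (i) the exact posterior concentrates around the target at the rate $r(x)$, (ii) its standard deviation is also of order $r(x)$, and hence (iii) the inflated error bars form a valid confidence band on all of $\mathbb R^N$ with near-minimax width at every point. All three hold up to a factor polynomial in $N$, $\log M$ and the doubling constant of the design. No density assumption, linearization or probit approximation is used. Unlike RGPR, the extension is not *post-hoc*: it changes the prior and requires full inference.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the maximum norm, on inputs and outputs alike, and $\Omega:=[-1,1]^N$. The letter $K$ denotes positive constants that depend only on the quantities $A,B,Q$ introduced below. Its value may change between occurrences.

### 2.1 Bayesian Neural Networks

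We consider networks $f:\mathbb R^N\to\mathbb R^Q$ and two likelihoods $p(y\mid\phi)$, where $\phi\in\mathbb R^Q$.

- In ***regression***, $y\sim\mathcal N(\phi,I)$.
- In ***classification***, there are $C=Q+1$ classes $0,\dots,Q$, and $p(c\mid\phi)\propto\exp(\phi_c)$ with $\phi_0:=0$.

The ***design*** $x_1,\dots,x_M\in\Omega$, with $M\ge3$, is fixed and may contain repetitions. Labels are drawn independently as $y_m\sim p(\cdot\mid f^\circ(x_m))$. Random designs are covered by conditioning, but inputs chosen in response to earlier labels are not. The ***target*** $f^\circ$ belongs to

$$\mathcal F_A:=\{f:\ f\text{ is }A\text{-Lipschitz on }\mathbb R^N\text{ and }\|f\|\le A\text{ on }\Omega\}$$

for some $A\ge1$. Every finite ReLU network lies in some $\mathcal F_A$. Given a prior $\Pi$ and the dataset $\mathcal D$, we write $\Pi(\cdot\mid\mathcal D)$ for the exact posterior.

The ***doubling constant*** $\lambda$ is the smallest integer $\lambda\ge2$ such that every subset of the design is a union of $\lambda$ sets of at most half its diameter. Always $\lambda\le\min(2^N,M)$. If the design lies in a $d$-dimensional affine subspace, then $\lambda\le 9^d$, whatever $N$ is.

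### 2.2 The Right Amount of Uncertainty

Let $n(x,\delta):=\#\{m:\|x_m-x\|\le\delta\}$. The function $r$ in (1) is $1$-Lipschitz and satisfies

$$d_1(x)+M^{-1/2}\le r(x)\le d_1(x)+1,\qquad n\big(x,r(x)/2\big)\le 4/r(x)^2.\tag{2}$$

For the last inequality, note that $d_j(x)\le r(x)/2$ forces $j^{-1/2}\ge r(x)/2$.

For i.i.d. inputs, $r(x)$ converges to the distance from $x$ to their support. If balls of radius $\delta$ around $x$ have probability at least of order $\delta^d$, then $r(x)=O_P(M^{-1/(d+2)})$. A standard two-point argument shows that $r$ cannot be improved upon.

**Proposition 1 (Pointwise Lower Bound).** *Fix a design and $x\in\mathbb R^N$. Every estimator of $f_1^\circ(x)$ errs by at least $r(x)/6$ with probability at least $1/3$ for some $f^\circ\in\mathcal F_A$. Moreover, suppose an interval covers $f_1^\circ(x)$ with probability at least $0.9$ throughout $\mathcal F_A$. Then under every $f^\circ\in\mathcal F_{A-1}$, its length is at least $r(x)/3$ with probability at least $0.4$.*

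### 2.3 Infinite ReLU Features at Finite Distance

ReLU features with Gaussian weights and evenly spread kinks give the cubic spline kernel $\int_0^\infty\mathrm{ReLU}(x-b)\,\mathrm{ReLU}(x'-b)\,db$. The input-space GP behind RGPR mirrors this kernel, averages it over the coordinates, and adds the finite-rank kernel of a linearized BNN [3]. At finite distances, its exact posterior can be polynomially overconfident.

**Proposition 2.** *Let $N\ge2$. Consider scalar regression under a fixed GP prior whose kernel is a finite-rank kernel plus a sum of kernels of single coordinates. There are a point $x\in\Omega$ and designs with $M\to\infty$ for which $r(x)$ stays bounded away from zero while the posterior standard deviation at $x$ is $O(M^{-1/2})$.*

## 3 A Clamped Infinite-Feature Extension for ReLU BNNs

We first define the extension and analyze its posterior. We then turn to classification confidence and to the hyperparameters. Proofs are in the appendices.

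### 3.1 Clamping Layers and Bounded ReLU Features

Put $V:=A+2$ and fix a slope $B$. The ***base*** is any random function $g^{(0)}:\mathbb R^N\to\mathbb R^Q$ that is $B$-Lipschitz and bounded by $V$ on $\Omega$. Any ReLU BNN takes this form after rescaling and clipping each sample. The law of the base must not depend on the training labels. It may be pre-trained on other data, and it may be badly wrong.

A ***clamping layer*** has parameters $\omega=(z,v,w)\in\Omega\times[-V,V]^Q\times[0,V]$. With $\rho(x):=w+B\|x-z\|$, it acts coordinatewise by

$$T_\omega g:=g-\mathrm{ReLU}(g-v-\rho)+\mathrm{ReLU}(v-\rho-g).$$

Thus it projects $g(x)$ onto the box with center $v$ and radius $\rho(x)$. The maximum norm is a finite ReLU network, so $T_\omega$ is a residual ReLU block. We draw $\omega_1,\omega_2,\dots$ uniformly and a depth $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$, and set

$$g:=T_{\omega_J}\cdots T_{\omega_1}g^{(0)}.$$

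The ***features*** are $\psi_\infty(x):=\frac12\mathrm{ReLU}(\|x\|-1)$ and the tents

$$\psi_{k,q}(x):=\beta_k\,\mathrm{ReLU}\big(2^{-k-1}-\|x-q\|\big),\qquad\beta_k:=\frac1{2(N+1)(k+1)(k+2)}.$$

Here $k\ge0$, and $q$ runs over the points of norm at most $3$ in the shifted grids $2^{-k}\big(\mathbb Z^N+\frac{i}{N+1}\mathbf 1\big)$, $i=0,\dots,N$. Each feature gets a weight $u_\psi$, uniform on $[-1,1]^Q$. All of these draws are independent. The ***extended BNN*** is

$$\widetilde f:=g+\widehat f,\qquad\widehat f:=\sum_\psi u_\psi\psi,\tag{3}$$

and $\Pi$ denotes its prior.

**Lemma 3.**

1. *The function $g$ is $B$-Lipschitz and bounded by $V$ on $\Omega$. The function $\widehat f$ is $1$-Lipschitz and bounded by $1$ on $\Omega$.*
2. *For every $\|x\|\le2$ and $k\ge0$, there is a $q$ with $\psi_{k,q}(x)\ge\beta_k2^{-k-1}/(N+1)$.*
3. *If $\omega$ is uniform and independent of $g$, then $\mathbb E H(g)\ge\frac12\mathbb E H(T_\omega g)$ for every measurable $H\ge0$.*

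The third property says that appending one more random layer costs only a factor of two in prior mass.

### 3.2 The Exact Posterior

From now on, $B\ge B_0(A,Q)$, a threshold fixed in Appendix B. Put $\Gamma_0:=\lambda^{K_0}N\log M$, where $K_0$ is sufficiently large in terms of $A,B,Q$. Define the event

$$\mathcal G:=\big\{\|\widetilde f(x)-f^\circ(x)\|\le\Gamma_0\,r(x)\ \text{ for all }x\in\mathbb R^N\big\}.$$

The next two results hold for every base, every design and every $f^\circ\in\mathcal F_A$. The probabilities in their statements refer to the labels.

**Proposition 4 (Concentration at the Local Rate).** *With probability at least $1-\frac12M^{-2}$, we have $\Pi(\mathcal G\mid\mathcal D)\ge1-1/M$.*

**Lemma 5 (No Variance Collapse).** *With probability at least $1-\frac12M^{-2}$, for all $x\in\mathbb R^N$ and $c=1,\dots,Q$,*

$$\mathrm{Var}\big(\widetilde f_c(x)\mid\mathcal D\big)\ge\frac{\Pi(\mathcal G\mid\mathcal D)}{K}\left(\frac{r(x)}{\Gamma_0N\log^2M}\right)^2 .$$

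Together they give our main result. Let $\mu_c(x)$ and $\sigma_c(x)$ be the posterior mean and standard deviation of $\widetilde f_c(x)$.

**Theorem 6 (Near-Minimax Uncertainty at Every Input).** *Consider regression or classification under the prior (3), with $B\ge B_0(A,Q)$ and any base. There is a constant $K=K(A,B,Q)$ such that the following holds with $\Gamma:=\lambda^KN^2\log^3M$. For every design in $\Omega$ and every $f^\circ\in\mathcal F_A$, with probability at least $1-M^{-2}$,*

$$\frac{r(x)}{\Gamma}\ \le\ \sigma_c(x)\ \le\ \mathbb E\big[\|\widetilde f(x)-f^\circ(x)\|^2\,\big|\,\mathcal D\big]^{1/2}\ \le\ \Gamma\,r(x)\tag{4}$$

*simultaneously for all $x\in\mathbb R^N$ and $c=1,\dots,Q$. In particular, the band $\mu_c\pm\Gamma^2\sigma_c$ then contains $f_c^\circ$ on all of $\mathbb R^N$, and its half-width at $x$ is at most $\Gamma^3r(x)$.*

Since (4) holds at all $x$ at once, it survives any shift of the test distribution. The prior does not know $\lambda$. For data of bounded doubling constant, the loss is therefore automatically polynomial in the ambient dimension.

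We sketch the proof of Proposition 4, which is the main step. For an inaccurate function, find the place where its error is statistically most significant. Suppose the error there has size $t$ and is shared by $n$ observations. Append a clamping layer centered near the truth at that place. Such a layer costs only a factor $M^{-KN}$ in prior mass. Its cone is much steeper than the target, so it changes the function only where the error is already large.

The clamp need not raise the likelihood of each individual function, because it may destroy a good fit to the noise. We therefore compare integrated likelihoods. We sort functions into a small number of types, within which all errors point in nearly the same direction, and switch the clamp on continuously. The expected log-evidence of a type then increases along the whole path, and gains at least a constant times $nt^2$. Once $nt^2$ is large, this gain exceeds both the prior cost and the random fluctuations. The type then has negligible posterior mass.

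### 3.3 Consequences for Classification

Let $\bar p_x$ be the exact predictive distribution at $x$, and let $p_x^\circ$ be the true label distribution. A common measure of epistemic uncertainty is the mutual information

$$\mathrm{MI}(x):=\mathbb E\big[\mathrm{KL}\big(p(\cdot\mid\widetilde f(x))\,\|\,\bar p_x\big)\,\big|\,\mathcal D\big].$$

Under our prior, it controls the actual excess log-loss at every point of $\Omega$.

**Corollary 7.** *In classification, on the event of Theorem 6, every $x\in\Omega$ satisfies*

$$\frac{r(x)^2}{K\Gamma^2}\le\mathrm{MI}(x)\le K\Gamma^2r(x)^2,\qquad\mathrm{KL}(p_x^\circ\,\|\,\bar p_x)\le K\Gamma^4\,\mathrm{MI}(x).$$

The asymptotic guarantee of [3] can be kept by placing their features outside $\Omega$.

**Corollary 8 (Uniform Asymptotic Confidence).** *Add to each of the $C$ logits an independent centered GP with kernel*

$$\sum_{i=1}^N\sum_{\pm}\int_1^\infty\mathrm{ReLU}(\pm x_i-b)\,\mathrm{ReLU}(\pm x_i'-b)\,db .$$

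*The posterior on $\Omega$ is unchanged. The band of Theorem 6, formed for the logits relative to class $0$, keeps its coverage on $\mathbb R^N$, although it widens outside $\Omega$. For every dataset with inputs in $\Omega$, every class $c$ and every $\|x\|\ge2$, we have $|\bar p_x(c)-1/C|\le K\|x\|^{-1/2}$.*

### 3.4 Removing the Hyperparameters

The prior (3) uses the bound $A$. A mixture of nested extensions with rapidly decreasing weights makes this unnecessary.

**Theorem 9.** *For either likelihood and every $N$ and $Q$, there is one countable mixture of priors of the form (3) with the following property. For every $A$ there is an $M_0$ such that, for all $M\ge M_0$, all designs in $\Omega$ and all $f^\circ\in\mathcal F_A$, the inequalities (4) hold with $\Gamma=\log^4M$, simultaneously for all $x$ and $c$, with probability at least $1-1/M$.*

This single prior covers every Lipschitz target, including every finite ReLU network.

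## 4 Related Work

The guarantees of [2, 3], and the non-Bayesian guarantee of Meinke and Hein [4], concern inputs far from the data. Liu et al. [5] argue that uncertainty should track the distance to the training set. Henning et al. [6] point out that Bayesian inference alone does not ensure useful out-of-distribution uncertainty. Theorem 6 gives a two-sided, finite-sample form of distance awareness, which also accounts for the local sample size and bounds the actual error.

Supremum-norm contraction and credible bands are known for several priors, in the white noise model or under regularity assumptions on the design [7–10]. These results treat smoother targets and have sharper logarithmic factors than ours. Recent work on ReLU priors studies contraction rates and credible sets [11, 12]. We know of no result in this line that gives the pointwise rate for arbitrary designs under one prior. GP error bounds do hold for arbitrary designs when the target lies in the reproducing kernel Hilbert space [13]. For $N\ge3$, however, no such space with a bounded kernel contains all Lipschitz functions on the cube [14].

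For non-Bayesian estimators, design-dependent local rates are well established [15, 16]. The closest work to ours is that of Schmidt-Hieber and Zamolodtchikov [17]. They obtain such rates for Lipschitz least squares in one dimension, under a local doubling condition on the design distribution. The idea of a local perturbation toward the truth comes from there. Their uniform control of the noise uses an entropy integral that diverges at small scales for $N\ge2$, and we replace it by Lemma 10.

Several other ingredients are borrowed. Bounding posterior mass by mapping bad parameters to better ones appears in [8]. Differentiating an expected log-partition function along a path is the interpolation method of spin-glass theory [18]. The cones come from McShane's extension theorem [19], and the $N+1$ shifted grids are a classical device of dimension theory [20].

## 5 Conclusion

For Lipschitz targets and any fixed design in a cube, one extension of a ReLU BNN has an exact posterior whose error and uncertainty are both near-minimax at every input. Its two parts have separate roles. The infinitely many features keep the variance from becoming too small. The clamping layers keep distant data from forcing a wrong prediction.

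We have not optimized the constants, and we report no experiments. For full-dimensional designs, the factor $\lambda^K$ can be exponential in $N$. Efficient inference and adaptively chosen inputs remain open.

## Appendix A: Basic Properties

**Proof of Proposition 1.** Write $r=r(x)$ and take $f\in\mathcal F_{A-1}$. Form $f'$ by adding $\mathrm{ReLU}(r/3-\|\cdot-x\|)$ to the first coordinate of $f$. This bump is $1$-Lipschitz. It is at most $1$ on $\Omega$, because $r\le\mathrm{dist}(x,\Omega)+3$. Hence $f'\in\mathcal F_A$.

In both models, shifting one output by $\delta$ gives a KL divergence of at most $\delta^2/2$. By (2), the two laws of the labels have divergence at most $(4/r^2)(r/3)^2/2=2/9$. By Pinsker's inequality, their total variation distance is at most $1/3$.

Since $f_1'(x)-f_1(x)=r/3$, the two probabilities of erring by at least $r/6$ sum to at least $2/3$. Under $f$, an interval with the stated coverage contains both values with probability at least $0.9+(0.9-1/3)-1>0.4$. ∎

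**Proof of Proposition 2.** Let $R$ be the rank of the finite-rank part. Take an $n\times n$ grid in the first two coordinates, with the other coordinates fixed. Additive functions span a space of dimension at most $2n$ on this grid. So the kernel matrix has rank at most $2n+R$, which is less than $n^2$ for a large fixed $n$.

Consequently, the value of the GP at some grid point $x$ is almost surely a fixed affine function of its values at the other grid points. Spread the $M$ observations evenly over those other points. Then $r(x)\ge d_1(x)$ is bounded away from zero. Substituting the label averages into the affine function predicts the value at $x$ with mean squared error $O(1/M)$. The GP posterior variance is the least mean squared error of any affine predictor. ∎

**Proof of Lemma 3.** (1) Each coordinate of $T_\omega g$ is the median of the three $B$-Lipschitz functions $v_c-\rho$, $g_c$ and $v_c+\rho$. It is therefore $B$-Lipschitz, and it lies between $g_c$ and $v_c$. The claim about $g$ follows by induction.

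The tents of one shifted grid are supported on distinct cells of a tiling. Their weighted sum is thus $\beta_k$-Lipschitz and bounded by $\beta_k/2$. We have $\sum_k(N+1)\beta_k=1/2$. Finally, $\psi_\infty$ is $\frac12$-Lipschitz and vanishes on $\Omega$.

(2) In each coordinate, the cell boundaries of all $N+1$ grids together have spacing $2^{-k}/(N+1)$. So each coordinate of $x$ is closer than half this spacing to a boundary of at most one grid. For some grid, no coordinate is that close. Take the tent of that grid whose cell contains $x$.

(3) The law of $g$ is the equal mixture of the laws of $g^{(0)}$ and $T_\omega g$. ∎

## Appendix B: Proofs of the Main Results

For a set $I$ of indices, write

$$L_I(f):=\prod_{j\in I}\frac{p(y_j\mid f(x_j))}{p(y_j\mid f^\circ(x_j))},$$

and let $L$ be the product over all indices.

We use two standard inequalities [21]. An $\ell$-Lipschitz function (in Euclidean norm) of a standard Gaussian vector exceeds its mean by $u$ with probability at most $\exp(-u^2/2\ell^2)$. A function of independent variables that changes by at most $b_j$ when the $j$-th variable changes does so with probability at most $\exp(-2u^2/\sum_jb_j^2)$.

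### B.1 Clamping Increases the Evidence

Let $\mathrm{clip}(h,\rho)$ be the coordinatewise projection of $h$ onto $[-\rho,\rho]$.

**Lemma 10.** *There are $\varepsilon_0,\gamma>0$, depending only on $A$ and $Q$, with the following property. Fix an index set $I$ and numbers $D_j>0$. Let $\nu$ be a probability measure on a set of tuples $(e_j,h_j,\rho_j)_{j\in I}$, where $e_j,h_j\in\mathbb R^Q$. Neither $\nu$ nor the set may depend on $(y_j)_{j\in I}$. For $s\in[0,1]$ put*

$$\Delta_j:=h_j-\mathrm{clip}(h_j,\rho_j),\qquad e_j^s:=e_j-s\Delta_j,\qquad h_j^s:=h_j-s\Delta_j .$$

*Suppose that for all $j$, all $s$ and any two tuples in the set, the second one marked by a prime,*

$$\rho_j\ge D_j/5,\qquad\|e_j'^{\,s}-h_j^s\|\le8\varepsilon_0D_j,\qquad\|e_j^s\|\le\min(2V,3D_j),\qquad\|h_j\|\le2V.\tag{5}$$

*Define*

$$\Phi(s):=\log\int\prod_{j\in I}\frac{p(y_j\mid f^\circ(x_j)+e_j^s)}{p(y_j\mid f^\circ(x_j))}\,d\nu,\qquad G:=\gamma\sum_{j\in I}D_j\inf\|\Delta_j\|,$$

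*with the infimum taken over the set. Then*

$$\mathbb P\big(\Phi(1)-\Phi(0)<G/2\big)\le2\exp\Big(-\frac{G^2}{K\sum_{j\in I}D_j^2}\Big).$$

*Proof.* We first show that $\frac d{ds}\mathbb E\Phi(s)\ge G$. Boundedness of $e_j^s$ and $\Delta_j$ justifies differentiating under the integrals. We use the following observation throughout: if $\Delta_{jc}\ne0$, then $h_{jc}^s$ has the same sign as $\Delta_{jc}$, and $|h^s_{jc}|\ge\rho_j\ge D_j/5$.

*Regression.* Write $y_j=f^\circ(x_j)+\xi_j$. The integrand of $\Phi(s)$ is $\exp\sum_j(\xi_j\cdot e_j^s-\frac12e_j^s\cdot e_j^s)$. Let $\langle\cdot\rangle$ be the average under $\nu$ tilted by this integrand. Then

$$\Phi'(s)=\sum_j\big(\langle\Delta_j\cdot e_j^s\rangle-\xi_j\cdot\langle\Delta_j\rangle\big).$$

Gaussian integration by parts gives

$$\mathbb E\big[\xi_j\cdot\langle\Delta_j\rangle\big]=\mathbb E\big[\langle\Delta_j\cdot e_j^s\rangle-\langle\Delta_j\rangle\cdot\langle e_j^s\rangle\big].$$

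Hence $\mathbb E\Phi'(s)=\sum_j\mathbb E[\langle\Delta_j\rangle\cdot\langle e_j^s\rangle]$. By (5), every tuple satisfies $\|\langle e_j^s\rangle-h_j^s\|\le8\varepsilon_0D_j$. For $\varepsilon_0\le1/60$, it follows that

$$\Delta_j\cdot\langle e_j^s\rangle\ge(1/5-8\varepsilon_0)D_j\sum_c|\Delta_{jc}|\ge D_j\|\Delta_j\|/15 .$$

*Classification.* Fix $j$, and let $\langle\cdot\rangle_j$ be the average under $\nu$ tilted by all factors except the $j$-th. It does not depend on $y_j$. We drop the index $j$ from the vectors and give each a zeroth coordinate equal to $0$. Put

$$p_c:=p(c\mid f^\circ(x_j)+e^s),\qquad p_c^\circ:=p(c\mid f^\circ(x_j)),\qquad W_c:=p_c^\circ/\langle p_c\rangle_j .$$

The $j$-th factor contributes $\langle\partial_sp_{y_j}\rangle_j/\langle p_{y_j}\rangle_j$ to $\Phi'(s)$. We have $\partial_sp_c=-p_c(\Delta_c-\sum_bp_b\Delta_b)$. So the expectation of this contribution over $y_j$ is

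$$\Big\langle\sum_cW_c\,\partial_sp_c\Big\rangle_j=\Big\langle\sum_{b<c}p_bp_c(\Delta_c-\Delta_b)(W_b-W_c)\Big\rangle_j .\tag{6}$$

Since $p_c/p_c^\circ=\exp(e_c^s)\,p_0/p_0^\circ$, we can write

$$W_c=W_0\exp(-\bar e_c),\qquad\bar e_c:=\log\frac{\langle p_0\exp(e_c^s)\rangle_j}{\langle p_0\rangle_j}.$$

The number $\bar e_c$ lies between the infimum and the supremum of $e_c^s$ over the set. Therefore $\|\bar e\|\le2V$, and $\|\bar e-h^s\|\le8\varepsilon_0D_j$ for every tuple. All logits are bounded by $3V$, so $p_c$ and $W_0$ lie between positive constants depending only on $A$ and $Q$. Replacing $\bar e$ by $h^s$ therefore changes the inner sum on the right of (6) by at most $K'\varepsilon_0D_j\|\Delta\|$, where $K'=K'(A,Q)$. After the replacement, that sum is

$$W_0\sum_{b<c}p_bp_c(\Delta_c-\Delta_b)\big(\exp(-h_b^s)-\exp(-h_c^s)\big).$$

Both $\Delta_c$ and $h_c^s$ are nondecreasing functions of $h_c$, and these functions are the same for all $c$, including $c=0$. So every term is nonnegative. If $\Delta\neq0$, keep only the term in which $b=0$ and $|\Delta_c|=\|\Delta\|$. By the observation above, this term is at least $2\gamma D_j\|\Delta\|$ for some $\gamma=\gamma(A,Q)\in(0,1/15]$. We choose $\varepsilon_0\le\min(1/60,\gamma/K')$. Then (6) is at least $\gamma D_j\inf\|\Delta_j\|$.

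*Concentration.* In both models we now have $\mathbb E[\Phi(1)-\Phi(0)]\ge G$. In regression, $\nabla_{\xi_j}\Phi(s)=\langle e_j^s\rangle$, so the squared Lipschitz constant of $\Phi(s)$ is at most $9Q\sum_jD_j^2$. In classification, the logarithm of the $j$-th factor is bounded in absolute value by $2\|e_j^s\|\le6D_j$, so changing $y_j$ changes $\Phi(s)$ by at most $12D_j$. Apply the corresponding inequality to $\Phi(0)$ and to $-\Phi(1)$ with $u=G/4$. ∎

### B.2 Proof of Proposition 4

Set

$$\varepsilon:=\min\{\varepsilon_0,\ 1/60,\ 1/(2V)\},\qquad B_0:=(A+1)/\varepsilon .$$

Write $g^\circ:=f^\circ-\widehat f$ and $e:=\widetilde f-f^\circ=g-g^\circ$, and put $e_j:=e(x_j)$. By Lemma 3, $g^\circ$ is $\varepsilon B$-Lipschitz and bounded by $V-1$ on $\Omega$. The error $e$ is $2B$-Lipschitz and bounded by $2V$ on $\Omega$. Define its *significance*

$$S:=\max_m\ \|e_m\|^2\,n\big(x_m,\|e_m\|/(64B)\big).$$

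**Step 1: $S\le\Gamma_0^2$ implies $\mathcal G$.** Fix $x$, let $j$ attain the minimum in (1), and let $x_m$ be a training input nearest to $x$. Suppose $\|e_m\|\ge128Bd_j(x)$. Then the ball of radius $\|e_m\|/(64B)$ around $x_m$ contains at least $j$ training inputs, so $\|e_m\|\le\Gamma_0j^{-1/2}$. Whether or not this supposition holds, we obtain

$$\|e(x)\|\le130Bd_j(x)+\Gamma_0j^{-1/2}\le\Gamma_0r(x),$$

provided $K_0$ is large enough that $\Gamma_0\ge130B$. It remains to bound the posterior probability that $S>\Gamma_0^2$.

**Step 2: types.** Suppose $S>\Gamma_0^2$. Let $m$ be the first index attaining $S$, and let $t$ be the integer power of two with $t\le\|e_m\|<2t$. Call

$$\{j:\|x_j-x_m\|\le\|e_m\|/(64B)\}$$

the *core*, and let $n$ be its size. Balls around $x_m$ are nested, so $m$ and $n$ determine the core. We have

$$\Gamma_0^2<S<4nt^2,\qquad 1/(2\sqrt M)\le t\le2V.$$

Put $D_j:=t+B\|x_j-x_m\|$, so that $\|e_j\|\le2D_j$. For $\ell\ge0$, the $\ell$-th *shell* consists of the indices with $2^\ell t\le D_j<2^{\ell+1}t$. At most $K\log M$ shells are nonempty. The inputs in the $\ell$-th shell have diameter at most $2^{\ell+2}t/B$.

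Split that shell into at most $\lambda^{\lceil\log_2(16/\varepsilon)\rceil}$ cells of diameter at most $\varepsilon2^\ell t/(4B)$, and choose a representative in each cell. These choices depend only on the design, $m$ and $t$. Round the value of $e$ at each representative to the nearest point of $\varepsilon2^\ell t\,\mathbb Z^Q$. Let $\tau_j$ be the rounded value for the cell containing $j$. Then

$$\|e_j-\tau_j\|\le\varepsilon D_j\qquad\text{for all }j.\tag{7}$$

Each cell has at most $(8/\varepsilon+3)^Q$ possible rounded values.

Call $(m,t,n,\tau)$ the *type* of $\widetilde f$. Since $\lambda\ge2$, the number of types is at most $\exp(\lambda^K\log M)$. Fix a type of positive prior probability, and let $\mathcal T$ be the event that $\widetilde f$ has this type. The set

$$I:=\{j:\|\tau_j\|\ge D_j/6\}$$

is determined by the type and does not depend on the labels.

**Step 3: the size of $I$.** Take any function in $\mathcal T$. By (7), every $j\in I$ in the $\ell$-th shell has $\|e_j\|\ge D_j/8\ge2^\ell t/8$. Split these indices into at most $\lambda^{11}$ groups of diameter at most $2^\ell t/(512B)$.

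A group containing $j$ lies in the ball of radius $\|e_j\|/(64B)$ around $x_j$. By the definition of $S$, it has at most $S/\|e_j\|^2\le64S/(2^\ell t)^2$ members. It therefore contributes at most $256S$ to $\sum_{j\in I}D_j^2$. Summing over groups and shells gives

$$\sum_{j\in I}D_j^2\le\lambda^K\,nt^2\log M.\tag{8}$$

**Step 4: the additional layer.** Given $\widehat f$, call $\omega=(z,v,w)$ *admissible* if $z\in\Omega$ and

$$\|z-x_m\|\le\varepsilon t/B,\qquad\|v-g^\circ(x_m)\|\le\varepsilon t,\qquad t/4\le w\le t/4+\varepsilon t .$$

Since $\varepsilon t\le1$ and $t\le2V$, the ranges of $v$ and $w$ lie within their prior supports. The prior probability $\pi_0$ of admissibility thus does not depend on $\widehat f$, and

$$\pi_0\ge\Big(\frac{\varepsilon t}{2B}\Big)^N\Big(\frac{\varepsilon t}V\Big)^{Q+1}\ge\exp(-KN\log M).$$

For $(g,\widehat f)\in\mathcal T$ and an admissible $\omega$, put $h_j:=g(x_j)-v$ and $\rho_j:=w+B\|x_j-z\|$. Then $\|h_j\|\le2V$, and

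$$\|h_j-e_j\|=\|g^\circ(x_j)-v\|\le\varepsilon D_j,\qquad-\varepsilon t\le\rho_j-\big(t/4+B\|x_j-x_m\|\big)\le2\varepsilon t.\tag{9}$$

In particular, $\rho_j\ge D_j/5$. In the notation of Lemma 10, the layer changes the error at $x_j$ from $e_j$ to $e_j-\Delta_j$. We need three facts.

(a) *Nothing changes outside $I$.* If $\Delta_j\ne0$, then $\|h_j\|>D_j/5$. By (7) and (9), $\|\tau_j\|>(1/5-2\varepsilon)D_j\ge D_j/6$, so $j\in I$.

(b) *The core moves by at least $t/2$.* For $j$ in the core, $B\|x_j-x_m\|\le t/32$, and so $\|e_j\|\ge15t/16$ and $D_j\le2t$. By (9),

$$\|\Delta_j\|\ge\|h_j\|-\rho_j\ge\Big(\frac{15}{16}-2\varepsilon-\frac14-\frac1{32}-2\varepsilon\Big)t\ge\frac t2 .$$

By (a), the core is contained in $I$.

(c) *The conditions (5) hold.* Consider two choices of $(g,\widehat f,\omega)$. By (7) and (9), $\|h_j-h_j'\|\le4\varepsilon D_j$ and $|\rho_j-\rho_j'|\le3\varepsilon D_j$. The vector $h_j^s=(1-s)h_j+s\,\mathrm{clip}(h_j,\rho_j)$ is $1$-Lipschitz in each of $h_j$ and $\rho_j$. Also, $e_j'^{\,s}-h_j'^{\,s}=e_j'-h_j'$. Hence $\|e_j'^{\,s}-h_j^s\|\le8\varepsilon D_j$. Next, $\|e_j^s\|\le\|h_j\|+\varepsilon D_j\le3D_j$. Finally, $\|e_j^s\|\le2V$, because $g$, $T_\omega g$ and $g^\circ$ are all bounded by $V$ on $\Omega$.

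**Step 5: the posterior mass of a type.** Condition on the labels outside $I$, and put $Z_{\mathrm{out}}:=\int_{\mathcal T}L_{I^c}\,d\Pi$. Draw $(g,\widehat f)$ from $\mathbf 1_{\mathcal T}L_{I^c}\,d\Pi/Z_{\mathrm{out}}$, and then draw a uniform admissible $\omega$. Let $\nu$ be the resulting law of $(e_j,h_j,\rho_j)_{j\in I}$. It does not depend on the labels in $I$, so Lemma 10 applies.

By definition, $\int_{\mathcal T}L\,d\Pi=Z_{\mathrm{out}}\exp\Phi(0)$. By Lemma 3(3) and fact (a),

$$\int L\,d\Pi\ \ge\ \frac12\int\mathbb E_\omega L(T_\omega g+\widehat f)\,d\Pi\ \ge\ \frac{\pi_0}2\,Z_{\mathrm{out}}\exp\Phi(1).$$

Dividing the two gives

$$\Pi(\mathcal T\mid\mathcal D)\le\frac2{\pi_0}\exp\big(\Phi(0)-\Phi(1)\big).$$

By (b), $G\ge\gamma nt^2/2$, and we know that $nt^2>\Gamma_0^2/4$. Lemma 10 and (8) therefore show that

$$\Pi(\mathcal T\mid\mathcal D)\le\exp\big(KN\log M-\Gamma_0^2/K\big),$$

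except with probability at most $2\exp\big(-\Gamma_0^2/(\lambda^K\log M)\big)$.

None of these constants $K$ depends on $K_0$, while $\Gamma_0^2=\lambda^{2K_0}N^2\log^2M$. Sum both bounds over the at most $\exp(\lambda^K\log M)$ types. For large $K_0$, the total posterior mass is at most $1/M$ and the total failure probability is at most $\frac12M^{-2}$. Step 1 completes the proof. ∎

### B.3 Proof of Lemma 5

Let $Y_{mc}$ be the $c$-th coordinate of $y_m$ in regression, and $\mathbf 1\{y_m=c\}$ in classification. Let $\eta_c(\phi)$ be its mean under $p(\cdot\mid\phi)$. In both models, $\eta_c$ is $1$-Lipschitz. For each $c$, the variables $\xi_{mc}:=Y_{mc}-\eta_c(f^\circ(x_m))$ are independent and $1$-sub-Gaussian.

At most $M^{(K_0+6)N}$ tents have $2^k\le M^{K_0+2}$. A union bound shows that all of these tents and all $c$ satisfy

$$\Big|\sum_m\psi(x_m)\xi_{mc}\Big|\le\Gamma_0\Big(\sum_m\psi(x_m)^2\Big)^{1/2},\tag{10}$$

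except with probability at most $2QM^{(K_0+6)N}\exp(-\Gamma_0^2/2)$. This is at most $\frac12M^{-2}$ for large $K_0$. Assume (10), fix $x$ and $c$, and write $r=r(x)$.

Suppose first that $\|x\|\ge2$. The feature $\psi_\infty$ vanishes on $\Omega$, so its weight keeps its prior and stays independent of everything else. The variance is therefore at least $(\|x\|-1)^2/12$. This suffices, because $r\le\|x\|+2\le4(\|x\|-1)$.

Now let $\|x\|<2$, so that $r\le4$. We may assume $\Gamma_0/N\ge4$. Choose $k\ge0$ with

$$\frac{rN}{2\Gamma_0}<2^{-k}\le\frac{rN}{\Gamma_0}.$$

Since $r\ge M^{-1/2}$ and $\lambda\le M$, we have $2^k\le M^{K_0+2}$. Lemma 3(2) provides a tent $\psi$ of level $k$ with

$$\psi(x)\ge\frac r{K\Gamma_0N\log^2M},\qquad\sup\psi\le\frac r{\Gamma_0}.\tag{11}$$

Its support lies within distance $r/2$ of $x$. By (2), the support contains at most $4/r^2$ training inputs, and each of them has $r(x_m)\le3r/2$. In particular, $\sum_m\psi(x_m)^2\le4/\Gamma_0^2$.

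Let $u$ be the $c$-th coordinate of $u_\psi$. Given $\mathcal D$ and all other parameters, $u$ has a density on $[-1,1]$ proportional to $\exp\chi(u)$, where

$$\chi'(u)=\sum_m\psi(x_m)\big(Y_{mc}-\eta_c(\widetilde f(x_m))\big),\qquad|\chi''|\le\sum_m\psi(x_m)^2\le\frac14 .$$

At any parameter in $\mathcal G$, (10) gives

$$|\chi'(u)|\le2+\frac4{r^2}\cdot\frac r{\Gamma_0}\cdot\frac{3\Gamma_0r}2=8 .$$

For those values of the other parameters, $|\chi'|\le9$ on all of $[-1,1]$. The conditional density is then at least $\exp(-18)/2$, and the conditional variance of $u$ is at least $\exp(-18)/3$. By the law of total variance,

$$\mathrm{Var}(\widetilde f_c(x)\mid\mathcal D)\ge\tfrac13\exp(-18)\,\psi(x)^2\,\Pi(\mathcal G\mid\mathcal D).$$

Now use (11). ∎

### B.4 Proofs of Theorem 6 and Its Corollaries

**Proof of Theorem 6.** Work on the intersection of the events of Proposition 4 and Lemma 5. There $\Pi(\mathcal G\mid\mathcal D)\ge2/3$, so Lemma 5 gives the first inequality in (4). The second holds because a variance is at most the second moment about any point.

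For the third, note that by (2) every prior sample satisfies

$$\|e(x)\|\le2V+2Bd_1(x)\le4B\sqrt M\,r(x).\tag{12}$$

Splitting according to $\mathcal G$ gives $\mathbb E[\|e(x)\|^2\mid\mathcal D]\le(\Gamma_0^2+16B^2)\,r(x)^2$. Constants are absorbed into $\lambda^K$, since $\lambda\ge2$. Finally, $|\mu_c-f_c^\circ|\le\Gamma r\le\Gamma^2\sigma_c\le\Gamma^3r$. ∎

**Proof of Corollary 7.** On $\Omega$, all logits are bounded by $V+1$, so all class probabilities are at least $1/K$. On this range, the KL divergence is comparable to the squared distance between probability vectors. The map from logits to probabilities is bi-Lipschitz there, with inverse $\phi_c=\log(p_c/p_0)$.

Write each variance as half the mean squared difference of two independent posterior draws. This shows that $\mathrm{MI}(x)$ is within a factor $K$ of $\sum_c\sigma_c(x)^2$. By convexity, $\mathrm{KL}(p_x^\circ\|\bar p_x)\le K\,\mathbb E[\|e(x)\|^2\mid\mathcal D]$. Now apply (4). ∎

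**Proof of Corollary 8.** The added GPs vanish on $\Omega$. They therefore keep their prior and remain independent of $\widetilde f$. They leave posterior means unchanged and can only increase variances, which proves the first two claims.

For $\|x\|\ge2$, their common variance $\varsigma^2$ is at least $(\|x\|-1)^3/3\ge\|x\|^3/24$. Every sample has $\|\widetilde f(x)\|\le K\|x\|$. Given $\widetilde f$, the law of the $C$ logits is thus within total variation distance $K\|x\|/\varsigma\le K\|x\|^{-1/2}$ of $\mathcal N(0,\varsigma^2I)$. Under the latter law, the expected softmax is uniform by symmetry. ∎

### B.5 Proof of Theorem 9

Choose an increasing sequence $B_a\ge B_0(a,Q)$, $a=1,2,\dots$. Let $\Pi_a$ be the prior (3) with $(A,B)=(a,B_a)$, where the bases are chosen as follows. For $a=1$, use any base. For $a\ge2$, use the clamped part $g$ of level $a-1$. Since $J=0$ has probability $1/2$, we have $\Pi_a\ge\frac12\Pi_{a-1}$ as laws of $\widetilde f$.

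Because $\lambda\le2^N$, we can choose strictly increasing integers $M_a\ge\max(a^2,B_a)$ such that the factor $\Gamma$ of Theorem 6 for $\Pi_a$ is at most $\log^{7/2}M$ whenever $M\ge M_a$. Our prior is

$$\sum_a\alpha_a\Pi_a,\qquad\alpha_a\propto\exp(-M_a^2).$$

Its posterior mixes the posteriors of the levels with weights proportional to $\alpha_aZ_a$, where $Z_a:=\int L\,d\Pi_a$.

We may assume that $A$ is an integer and that $M\ge M_A$. We split the levels into three groups. All bounds below are uniform over designs and over $f^\circ\in\mathcal F_A$.

*Middle levels: $a\ge A$ and $M_a\le M$.* There are at most $\sqrt M$ of these. With probability at least $1-M^{-3/2}$, all of their posteriors satisfy (4) with the factor $\log^{7/2}M$.

*Low levels: $a<A$.* With $\kappa:=2^A/\alpha_A$, we have $\sum_{a<A}\alpha_a\Pi_a\le\kappa\,\alpha_A\Pi_A$. As a measure, their part of the posterior is therefore at most $\kappa$ times the part of level $A$.

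*High levels: $M_a>M$.* By (12), samples of level $a$ satisfy $\|e(x)\|^2\le16M_a^3r(x)^2$. Since $\mathbb EZ_a=1$, Markov's inequality gives, for large $M$,

$$\sum_{a\text{ high}}16M_a^3\alpha_aZ_a\le\exp(-M^2/2)$$

with probability at least $1-M^{-2}$. On the other hand, $e$ is bounded on $\Omega$ under $\Pi_A$, so $Z_A\ge\exp(-KM)$. This holds always in classification. In regression it holds whenever $\sum_{m,c}|\xi_{mc}|\le2QM$, which fails with exponentially small probability. The high levels thus have posterior weight $o(1)$, and they contribute $o(1)\,r(x)^2$ to the second moment, uniformly in $x$.

For large $M$, all these events hold together with probability at least $1-1/M$. The middle levels then have total weight at least $1/(2+2\kappa)$. The variance of a mixture is at least the average of the variances of its components. Hence

$$\sigma_c(x)^2\ge\frac{r(x)^2}{(2+2\kappa)\log^7M},\qquad\mathbb E\big[\|e(x)\|^2\mid\mathcal D\big]\le\big((1+\kappa)\log^7M+1\big)\,r(x)^2 .$$

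Once $\log M\ge2+2\kappa$, this is (4) with $\Gamma=\log^4M$. ∎
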